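\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{goal}{Goal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mic}{\mathrm{MIC}}
\newcommand{\risk}{\mathcal{R}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\title{The Resolution Limit for Estimating\\ the Maximal Information Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Maximal Information Coefficient (MIC) scores a pair of variables by the largest normalized mutual information over grids with at most $B$ cells. We prove that the population value of this score can be estimated consistently from $n$ samples, uniformly over all distributions, if and only if $B=o(n\log n)$. The same threshold holds for the entire characteristic matrix, even without its normalization. The guarantee of Lazarsfeld and Johnson \cite{LJ21} covers $B=O(n^\alpha)$ for $\alpha<1/2$, and the MIC statistic itself fails once $B$ is proportional to $n$. Our estimator remains accurate for grids with more columns than there are data points.
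\end{abstract}

\section{Introduction}

Reshef et al.\ \cite{RRF11} proposed MIC as a way to rank pairs of variables by the strength of their relationship, whatever its shape. For each $k$ and $\ell$, one takes the largest mutual information of the data over all $k\times\ell$ grids and divides it by $\log\min\{k,\ell\}$. These numbers form the sample characteristic matrix $\widehat M$, and MIC is its largest entry with $k\ell\le B(n)$. Applied to the underlying distribution, the same construction gives the population matrix $M$, whose supremum is called $\mic_*$ \cite{RRF16}.

The budget $B(n)$ decides how intricate a relationship the method can see, so one wants it to be as large as the data permit. It was claimed in \cite{RRF16} that $\widehat M$ approximates $M$ up to the budget $n^\alpha$ for every $\alpha<1$. Lazarsfeld and Johnson \cite{LJ21} found an error in the argument and proved the claim for $\alpha<1/2$. The variants of MIC analyzed in \cite{LJA22} carry the same restriction. Goal~1 of \cite{LJ21} asks for a growing budget within which all entries of $M$ are estimated at once, for every distribution. We find the largest budget at which \emph{any} estimator can do this with a distribution-free error bound:

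\begin{quote}
\emph{The entries $M_{k,\ell}$ with $k\ell\le B(n)$ can be estimated with error $o(1)$, uniformly over all distributions, if and only if $B(n)=o(n\log n)$.}
\end{quote}

The positive half (Theorem~\ref{thm:upper}) does not need the normalization: the optimal mutual information of every grid shape is recovered to within $o(1)$ nats, from ranks alone. The negative half (Theorem~\ref{thm:lower}) holds even if only the largest entry is wanted.

A logarithmic gain over the plug-in estimator is known for entropy and mutual information on a \emph{given} alphabet \cite{VV11,JVHW15,WY16}. Those estimators count how often each symbol repeats. Here the alphabet is the set of cells of an unknown optimal grid. When that grid has $\ell\gg n$ columns, most of them are empty, and the ranks do not reveal whether two points share a column. Ferreira Pinto and Harms \cite{FH23} identify the same obstacle in testing unions of intervals. We avoid it by estimating the optimal value without locating a grid. Kong and Valiant \cite{KV18} separated the value from the optimizer in this way for linear prediction.

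Several of our tools adapt earlier ideas. Comparing all grids with one fine grid is the method of \cite{RRF16,LJ21}. Splitting an optimization over intervals into short blocks is used by Blum and Hu \cite{BH18}. Lemma~\ref{lem:kernel} is a variant of smoothed Good--Toulmin extrapolation \cite{GT56,OSW16}, and signed sums over gapped subsequences appear in trace reconstruction \cite{CDL21}. The lower bound combines Chebyshev moment matching \cite{WY19} with random labels as in \cite{BFH21}.

Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:limits} shows where the MIC statistic fails and where every estimator fails. Section~\ref{sec:new} constructs an estimator that reaches the second limit.

\section{Preliminaries}\label{sec:prelims}

Logarithms are natural, $H$ is entropy, and $H_b$ is the binary entropy function. Let $(X,Y)$ have distribution $P$ on $\R^2$, and let $D_n$ consist of $n$ independent draws from $P$. A \emph{partition} always means a finite partition into intervals, and $|Q|$ is the number of parts of $Q$. A $k\times\ell$ grid $G$ has at most $k$ rows and at most $\ell$ columns, and $P|_G$ is the distribution of the cell containing $(X,Y)$. For $k,\ell\ge2$ and $B\ge4$, set
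\[
I^*_{k,\ell}=\sup_{G:\,k\times\ell}I(P|_G),\qquad
M_{k,\ell}=\frac{I^*_{k,\ell}}{\log\min\{k,\ell\}},\qquad
\mic_*^B=\sup_{k\ell\le B}M_{k,\ell}.
\]
Thus $\mic_*=\mic_*^\infty$. Let $\mathcal P_B$ be the class of distributions with $\mic_*=\mic_*^B$. We study the minimax risk
\[
\risk_I(n,B)=\inf_{\widetilde I}\;\sup_P\;\E\max_{k\ell\le B}\big|\widetilde I_{k,\ell}(D_n)-I^*_{k,\ell}\big|,
\]
where estimators may be randomized. The risks $\risk_M$ for the matrix $M$ and $\risk_{\mic}$ for the number $\mic_*^B$ are defined in the same way. They satisfy
\begin{equation}\label{eq:risks}
\risk_{\mic}\le\risk_M\le\risk_I/\log2 .
\end{equation}

\paragraph{Uniform marginals.}
An estimator is \emph{rank-based} if it sees only the ranks of the two coordinates, with ties broken at random. For such estimators we may assume that $X$ and $Y$ are each uniform on $[0,1]$. To see this, take independent uniform variables $U,U'$, put $X'=(1-U)F_X(X-)+UF_X(X)$, and define $Y'$ from $Y$ and $U'$ likewise. The pair $(X',Y')$ has uniform marginals and produces the tie-broken ranks.

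It also has the same $I^*_{k,\ell}$. One inequality holds because $X$ and $Y$ are monotone functions of $X'$ and $Y'$. For the other, let $A,A'$ be the column and row of $(X',Y')$ in some grid. Given $(U,U')$, these are monotone functions of $X$ and $Y$, so
\[
I(A;A')\le I(A,U;A',U')=I(A;A'\mid U,U')\le I^*_{k,\ell}.
\]

\paragraph{Poisson samples.}
A \emph{sample of rate $\nu$} is a Poisson process with intensity $\nu P$. From $D_n$ we can produce independent samples whose rates sum to at most $n/2$, except with probability $e^{-\Omega(n)}$. We use two standard facts about a Poisson process $\xi$ with intensity $\mu$.
\begin{enumerate}
\item \emph{Mecke formula} \cite[Theorem 4.4]{LP17}. Subject to integrability, the sum of $g(z_0,\dots,z_d,\xi)$ over tuples of distinct points of $\xi$ has mean $\int\E\,g(z,\xi+\sum_i\delta_{z_i})\,\mu^{d+1}(dz)$.
\item \emph{Concentration} \cite[Proposition 3.1]{Wu00}. Suppose $\mu$ has mass at most $n$ and adding one point always changes $T(\xi)$ by at most $b$. Then for $0<u\le nb$,
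\begin{equation}\label{eq:conc}
\Pr\big[\,|T-\E T|>u\,\big]\le2\exp\Big(-\frac u{2b}\log\Big(1+\frac u{nb}\Big)\Big)\le2\exp\Big(-\frac{u^2}{4nb^2}\Big).
\end{equation}
\end{enumerate}
Write $\pi_r(s)=e^{-s}s^r/r!$. Since $s^j\pi_r(s)=\frac{(r+j)!}{r!}\pi_{r+j}(s)$, we have
\begin{equation}\label{eq:poi}
\pi_r(s)\le(r+5)^4(1+s)^{-4}.
\end{equation}
To \emph{clip} $z$ at level $b$ is to replace it by the nearest point of $[-b,b]$. This moves it by at most $z^2/b$.

\section{Limits on the Grid Budget}\label{sec:limits}

\paragraph{Failure of the MIC statistic.}
Take any $n$ points with distinct coordinates, and let $j\le n/2$. Put the $j$ highest points in the upper row and give each its own column. This $2\times(2j+1)$ grid has mutual information $H_b(j/n)$. So if $B(n)/n\not\to0$, the MIC statistic does not tend to $0$ even for independent continuous variables, for which $M=0$.

\paragraph{Failure of every estimator.}
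The limit for arbitrary estimators lies a factor $\log n$ further out.

\begin{theorem}\label{thm:lower}
Fix $\beta>0$ and let $w=\min\{1,\beta\}$. Uniformly over $\beta n\log n\le B\le\infty$,
\[
\risk_{\mic}(n,B)\ge\frac w2\,\sech^2\big(64\sqrt{w/\beta}\big)-o(1).
\]
The bound also holds when $P$ is restricted to $\mathcal P_B$.
\end{theorem}

\begin{proof}
We construct two random distributions with different values of $\mic_*^B$ whose samples look alike.

\medskip\noindent\textbf{Matching moments.}
Set $a=16w/(\beta\log n)$, $b=\log n$ and $d=\lceil16\log n\rceil$. Let $p(s)=T_d\big(\frac{b+a-2s}{b-a}\big)$, where $T_d$ is the Chebyshev polynomial. Let $s_0<\dots<s_d$ be the points of $[a,b]$ with $p(s_i)=(-1)^i$. Lagrange interpolation gives weights $c_i$, of sign $(-1)^i$, such that $q(0)=\sum_ic_iq(s_i)$ for every polynomial $q$ of degree at most $d$. Hence $\sum c_i=1$ and $\sum|c_i|=p(0)$. Put
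\[
\tau=\frac2{p(0)+1}=\sech^2\big(d\artanh\sqrt{a/b}\big)=\sech^2\big(64\sqrt{w/\beta}\big)+o(1).
\]
With $c_i^\pm$ the positive and negative parts of $c_i$, the probability measures
\[
\mu_1=(1-w)\delta_0+w\tau\sum_ic_i^+\delta_{s_i},\qquad
\mu_0=(1-w+w\tau)\delta_0+w\tau\sum_ic_i^-\delta_{s_i}
\]
have equal moments up to order $d$. Their masses on $[a,b]$ are $w_1=w$ and $w_0=w(1-\tau)$.

\medskip\noindent\textbf{The two distributions.}
Let $\Lambda$ be uniform on $[0,1]\times\{0,1\}$. For $h\in\{0,1\}$, draw weights $S_j$ from a Poisson process on $[a,b]$ with intensity $2n\,\mu_h(ds)/s$, and draw locations $\zeta_j$ independently from $\Lambda$. Let $P$ be the normalization of
\[
\Xi=2n\,\mu_h(\{0\})\,\Lambda+\sum_jS_j\delta_{\zeta_j}.
\]
The number $A$ of atoms is Poisson with mean at most $2nw/a=\beta n\log n/8$. So $2(2A+1)\le B$ with probability $1-o(1)$. On this event the budget allows a two-row grid that isolates every atom. That grid attains $I(X;Y)$, so
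\[
\mic_*^B=\mic_*=\frac{I(X;Y)}{\log2}=\frac{H(Y)}{\log2}-(\text{non-atomic mass of }P).
\]
The atoms with a given value of $Y$ have total weight of mean $nw_h$ and variance at most $nb$. Therefore $\mic_*^B-w_h\to0$ in probability.

\medskip\noindent\textbf{The samples.}
Given $\Xi$, draw a Poisson process with intensity $\Xi$. With probability $1-o(1)$ it has at least $n$ points, from which we obtain $D_n$. After averaging over $\Xi$, the locations that occur exactly $j$ times form independent Poisson processes for $j\ge1$. Their intensities are $\kappa_{h,j}\Lambda$, where
\[
\kappa_{h,j}=2n\int\frac{e^{-s}s^{j-1}}{j!}\,\mu_h(ds).
\]
The point $s=0$ accounts for the non-atomic part. The total variation distance between the cases $h=0$ and $h=1$ is thus at most $\sum_j|\kappa_{1,j}-\kappa_{0,j}|$. When we expand $e^{-s}$, all powers $s^r$ with $r\le d$ cancel, so this sum is at most
\[
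2n\sum_{r>d}\frac{(2b)^r}{r!}\le2n\sum_{r>d}(e/8)^r=o(1).
\]
Every estimator therefore has expected error at least $(w_1-w_0)/2-o(1)$ in one of the two cases. We may take the estimator to lie in $[0,1]$, so the event $P\notin\mathcal P_B$ contributes only $o(1)$.
\end{proof}

If $B/(n\log n)\to\infty$, the risk tends to $1/2$, which is the risk of the constant estimate $1/2$. In particular, no estimator of $\mic_*$ is consistent uniformly over all distributions.

\section{New Consistent Estimator}\label{sec:new}

\subsection{Overview of Argument}

\begin{goal}\label{goal}
Given $B(n)=o(n\log n)$, construct a rank-based estimator such that $\max_{k\ell\le B(n)}|\widetilde I_{k,\ell}-I^*_{k,\ell}|=o(1)$ with high probability, uniformly in $P$.
\end{goal}

We assume uniform marginals, so the mass of an interval $J$ is its length $|J|$. Fix $\epsilon$ such that $1/\epsilon$ is an integer larger than a suitable absolute constant. Set
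\begin{equation}\label{eq:params}
t=\epsilon^{-2},\qquad W=\epsilon^{-3},\qquad\delta=W^{-11},\qquad
\nu=\frac n{4W^{10}},\qquad K=\Big\lfloor\frac{\log n}{100W^{10}}\Big\rfloor .
\end{equation}
Throughout, $n$ is large in terms of $\epsilon$ alone. The constants in $O(\cdot)$ are absolute, and the $o(1)$ terms are uniform in everything except $\epsilon$.

By symmetry we consider only $k\le\ell$. We assume $k\ell\le\epsilon^{96}n\log n$ and write $L=t\ell$. Since $\delta K\nu\ge\epsilon^{93}n\log n/800$, we have
\begin{equation}\label{eq:budget}
kL\le\delta K\nu .
\end{equation}
For each pair $(k,\ell)$ we will use at most $2W^{10}$ independent samples, each of rate at most $\nu$.

\subsubsection{Proof Sketch of Goal~\ref{goal}}

Fix a partition $R$ into at most $k$ rows, and let $Z$ be the row containing $Y$. We identify a column partition $Q$ with the part containing $X$, and define
\[
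\eta(J)=|J|\cdot H(Z\mid X\in J),\qquad
H(Z\mid Q)=\sum_{J\in Q}\eta(J),\qquad
V(m)=\min_{|Q|\le m}H(Z\mid Q).
\]
The minimum exists because $\eta$ is continuous in the endpoints of $J$. Then $I^*_{k,\ell}$ is the supremum over $R$ of $H(Z)-V(\ell)$. If $J$ is split into $J_1,\dots,J_r$, then
\begin{equation}\label{eq:merge}
0\le\eta(J)-\sum_i\eta(J_i)\le|J|\log r,
\end{equation}
because the difference is $|J|$ times the mutual information between $Z$ and the index $i$, given $X\in J$.

When $\ell\le n^{0.9}$, we learn a fine grid and estimate the mutual information of all its subgrids. When $\ell>n^{0.9}$, we can still list the candidate row partitions, but we estimate $V(\ell)$ indirectly, in three steps.
\begin{enumerate}
\item A Lagrange multiplier turns $V(\ell)$ into an average of a local score over short windows.
\item These windows may be shorter than the gaps between data points. We reproduce the average by a \emph{signed} combination of windows whose endpoints are data points.
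\item Within a window, we replace the score by a polynomial in entropies and estimate each factor from its own sample.
\end{enumerate}

The first lemma moves a partition onto a fine one. It plays the role of \cite[Lemma~1]{LJ21}, but its error does not grow with the size of the grid.

\begin{lemma}\label{lem:snap}
Let $\Gamma$ partition $[0,1]$ into cells of length at most $2/(tm)$, and let $|Q|\le m$. Then $\Gamma$ has a coarsening $Q'$ with $|Q'|\le m$ such that $I(A;Q')\ge I(A;Q)-\epsilon$ for every random variable $A$.
\end{lemma}

\begin{proof}
Mark each cell that contains a cut of $Q$, and move each cut to the left end of its cell. The marked cells have total mass at most $2/t$. Each part of $Q'$ contains at most one marked cell, and the rest of that part lies in a single part of $Q$. Suppose the cell $J$ contains $m_J$ cuts. Revealing first whether the point is in a marked cell gives
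\[
H(Q\mid Q')\le H_b(2/t)+\sum_J|J|\log(1+m_J)\le H_b(2/t)+2/t\le\epsilon .
\]
Finally, $I(A;Q)\le I(A;Q')+H(Q\mid Q')$.
\end{proof}

Next we define the local score. Fix a smooth probability density $\rho$ with mean $1$ and support in $[1/2,3/2]$. A \emph{window of order $d$} is a tuple $x=(x_0,\dots,x_d)$ with $0<x_0<\dots<x_d<1$. For a function $g$ of such windows, let
\begin{equation}\label{eq:avg}
\langle g\rangle=\int g(x)\prod_{j=1}^dL\rho\big(L(x_j-x_{j-1})\big)\,dx_0\cdots dx_d .
\end{equation}
We regard $\eta$ as a function of windows of order $1$. For a window of order $W$ and $0\le i<j\le W$, the scaled cost of merging the cells between $x_i$ and $x_j$ is
\begin{equation}\label{eq:Delta}
\Delta_{ij}(x)=\frac L{3W^2}\Big(\eta([x_i,x_j))-\sum_{i<h\le j}\eta([x_{h-1},x_h))\Big).
\end{equation}
For $\lambda\in[0,2]$ and a nonnegative array $\theta=(\theta_{ij})$ with $\theta_{i,i+1}=0$, put
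\[
f_\lambda(\theta)=\min_{r\ge1}\ \min_{0=i_0<\dots<i_r=W}\Big\{3W\sum_{h=1}^r\theta_{i_{h-1}i_h}+\frac{\lambda tr}W\Big\},
\qquad F_\lambda(x)=f_\lambda(\Delta(x)).
\]
Taking $r=W$ shows that $0\le f_\lambda\le2t$. Also, $f_\lambda$ is $3W$-Lipschitz in the $1$-norm.

\begin{lemma}\label{lem:local}
If $\ell>n^{0.9}$, then
\[
V(\ell)=\langle L\eta\rangle+\max_{\lambda\in\{0,\epsilon,2\epsilon,\dots,2\}}\big\{\langle F_\lambda\rangle-\lambda\big\}+O(\epsilon).
\]
\end{lemma}

Call a statistic a \emph{$b$-stable estimator} of a quantity if its bias is $O(\epsilon)$ and adding one point to any sample changes it by at most $b$.

\begin{lemma}\label{lem:three}
For every fixed row partition $R$ with at most $k$ parts:
\begin{enumerate}
\item for every fixed $Q$ with $|Q|\le\ell$, the entropy $H(Z\mid Q)$ has an $n^{-0.96}$-stable estimator;
\item if $\ell>n^{0.9}$, then $\langle L\eta\rangle$ has an $n^{-0.7}$-stable estimator;
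\item if $\ell>n^{0.9}$ and $\lambda\in[0,2]$, then $\langle F_\lambda\rangle$ has an $n^{-0.7}$-stable estimator.
\end{enumerate}
These estimators can all be computed from the same $W^{10}+3$ samples. They use only the relative order of the sample points and the cuts of $R$ and $Q$.
\end{lemma}

We first deduce our results from these lemmas.

\begin{corollary}\label{cor:one}
For each pair with $k\ell\le\epsilon^{96}n\log n$, there is a rank-based estimator such that $|\widetilde I_{k,\ell}-I^*_{k,\ell}|=O(\epsilon)$ with probability at least $1-\exp(-n^{0.08})$.
\end{corollary}

\begin{proof}
Set aside one sample of rate $\nu$. For $q\le tn^{0.9}$, its empirical quantiles split an axis into $q$ intervals with nearly equal counts. By the Chernoff bound, except with probability $\exp(-n^{0.09})$, the sample has at most $1.1\nu$ points and each interval $[\frac{i-1}{4q},\frac i{4q})$ has at least $0.9\nu/(4q)$ of them. An interval longer than $2/q$ contains seven of the latter, so all $q$ intervals have length at most $2/q$.

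Do this for the rows with $q=tk$ and, if $\ell\le n^{0.9}$, for the columns with $q=t\ell$. Condition on the outcome. The \emph{candidates} are the coarsenings with at most $k$ rows or at most $\ell$ columns, respectively. By Lemma~\ref{lem:snap}, restricting an axis to candidates lowers $I^*_{k,\ell}$ by at most $\epsilon$. Note that $H(Z)$ is covered by Part~1 of Lemma~\ref{lem:three} with $|Q|=1$.

Suppose $\ell\le n^{0.9}$. Estimate $H(Z)-H(Z\mid Q)$ for each of the at most $4^{tn^{0.9}}$ candidate pairs, and output the maximum. By \eqref{eq:conc}, each estimator from Part~1 is within $\epsilon$ of its mean except with probability $2\exp(-\epsilon^2n^{0.92}/4)$. A union bound completes this case.

Suppose $\ell>n^{0.9}$, so that $k\le n^{0.1}\log n$. For each of the at most $2^{tk}$ candidates $R$, estimate $H(Z)$ and all the averages in Lemma~\ref{lem:local}. Output the largest resulting estimate of $H(Z)-V(\ell)$. Each estimator is within $\epsilon$ of its mean except with probability $2\exp(-\epsilon^2n^{0.4}/4)$, so a union bound applies again.
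\end{proof}

\begin{theorem}\label{thm:upper}
There are absolute constants $C,\beta_0>0$ with the following property. For every $0<\beta\le\beta_0$ and $n\ge n_0(\beta)$, there is a rank-based estimator such that, for every distribution $P$ on $\R^2$,
\[
\max_{k\ell\le\beta n\log n}\big|\widetilde I_{k,\ell}-I^*_{k,\ell}\big|\le C\beta^{1/96}
\]
with probability at least $1-\exp(-n^{1/20})$.
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:one} with $1/\epsilon=\lfloor\beta^{-1/96}\rfloor$, reusing $D_n$ for each pair. Then take a union bound over the at most $(n\log n)^2$ pairs.
\end{proof}

Letting $\beta$ tend to $0$ slowly achieves Goal~\ref{goal}. Together with Section~\ref{sec:limits}, this locates the threshold.

\begin{theorem}\label{thm:main}
Each of the risks $\risk_I$, $\risk_M$ and $\risk_{\mic}$ at $(n,B(n))$ tends to $0$ if and only if $B(n)=o(n\log n)$. For any fixed expected error in $(0,1/2)$, the sample complexity of estimating $\mic_*$ over $\mathcal P_B$ is $\Theta(B/\log B)$.
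\end{theorem}

\begin{proof}
We may confine the estimates of Theorem~\ref{thm:upper} to $[0,\log n]$. Then $\risk_I(n,B)\le C\beta^{1/96}+o(1)$ whenever $B\le\beta n\log n$. By \eqref{eq:risks}, this gives sufficiency and the upper bound on the sample complexity. If $B(n)\ne o(n\log n)$, apply Theorem~\ref{thm:lower} along a subsequence and use \eqref{eq:risks} again. The bound of Theorem~\ref{thm:lower} tends to $1/2$ as $\beta\to\infty$, which gives the lower bound on the sample complexity.
\end{proof}

The rest of this section proves Lemmas~\ref{lem:local} and~\ref{lem:three}.

\subsection{Lemma~\ref{lem:local} Proof}

\subsubsection*{Replacing the constraint by a penalty}

We claim that for some $\lambda^*\in[0,2]$, every partition $Q$ satisfies
\begin{equation}\label{eq:dual}
H(Z\mid Q)+\lambda^*|Q|/\ell\ \ge\ V(\ell)+\lambda^*-4/\ell .
\end{equation}
For $\lambda>0$, consider the integers $m\ge1$ that minimize $V(m)+\lambda m/\ell$. Merging adjacent parts in pairs and using \eqref{eq:merge} gives $V(\lceil m/2\rceil)\le V(m)+\log2$. So every minimizer satisfies $\lambda\lfloor m/2\rfloor\le\ell\log2$. For $\lambda=2$, this forces $m\le\ell$.

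Let $\lambda^*$ be the infimum of the $\lambda>0$ that have a minimizer $m\le\ell$. If $\lambda^*=0$, passing to the limit gives $V(\ell)\le V(m)$ for all $m$, and \eqref{eq:dual} holds. Otherwise the minimizers stay bounded near $\lambda^*$. Taking limits from both sides shows that $\lambda^*$ has minimizers $m_1\le\ell<m_2$. Let $Q_1,Q_2$ be optimal partitions with exactly $m_1,m_2$ parts. Both attain the minimum $V^*$ of the left side of \eqref{eq:dual}.

For $u\in[0,1]$ that is not an interior cut of either, let $Q^u$ have a cut at $u$, follow $Q_1$ to its left, and follow $Q_2$ to its right. As $u$ increases, $|Q^u|$ goes from $m_2$ to $m_1$ in steps of size at most one. Choose $u$ with $|Q^u|=\ell$, and let $\bar Q^u$ be the opposite splice. Together, $Q^u$ and $\bar Q^u$ consist of the parts of $Q_1$ and $Q_2$, cut at $u$. By \eqref{eq:merge}, their penalized costs sum to at most $2V^*+2\lambda^*/\ell$. The cost of $\bar Q^u$ is at least $V^*$, so $V(\ell)+\lambda^*\le V^*+4/\ell$. This proves \eqref{eq:dual}.

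\subsubsection*{Averaging over windows}

Take a stationary renewal process whose gaps have density $y\mapsto L\rho(Ly)$. It has intensity $L$. Let $z_1<z_2<\cdots$ be its points in $(0,1)$, and let $\Gamma$ be the partition they define. Then $\E\sum_ig(z_i,\dots,z_{i+d})=L\langle g\rangle$.

For a window $x$ of order $W$, the definitions give
\[
G_\lambda(x):=\sum_{h=1}^W\eta([x_{h-1},x_h))+\frac WLF_\lambda(x)
=\min_Q\Big\{\sum_{J\in Q}\eta(J)+\frac{\lambda|Q|}\ell\Big\},
\]
where $Q$ ranges over partitions of $[x_0,x_W)$ with cuts among the $x_h$.

Choose a residue modulo $W$ uniformly at random. Let $S_\lambda$ be the sum of $G_\lambda(z_i,\dots,z_{i+W})$ over the $i$ in this residue class. There are at most $2L/W$ such windows. They tile $[0,1]$ except for two end intervals, of length $O(W/L)$. The end intervals contribute $O(W\log k/L)=o(1)$ to any conditional entropy of $Z$, so
\begin{equation}\label{eq:ES}
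\E S_\lambda=\langle L\eta\rangle+\langle F_\lambda\rangle+o(1).
\end{equation}

By Lemma~\ref{lem:snap}, $\Gamma$ has a coarsening with at most $\ell$ parts and conditional entropy at most $V(\ell)+\epsilon$. Cutting it at the ends of the windows does not increase the entropy, and leaves at most $\ell+2L/W$ parts inside them. Hence, for every $\lambda\in[0,2]$,
\[
S_\lambda-\lambda\le V(\ell)+\epsilon+4t/W=V(\ell)+5\epsilon .
\]
Conversely, join the optimal partitions of the windows for $\lambda^*$, add the two end intervals, and apply \eqref{eq:dual}. This gives $S_{\lambda^*}\ge V(\ell)+\lambda^*-o(1)$. Let $\lambda$ be $\lambda^*$ rounded up to a multiple of $\epsilon$. Since $S_\lambda$ is nondecreasing in $\lambda$,
\[
S_\lambda-\lambda\ge V(\ell)-\epsilon-o(1).
\]
This $\lambda$ does not depend on $\Gamma$ or on the residue. Taking expectations and using \eqref{eq:ES} proves the lemma. \qed

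\subsection{Lemma~\ref{lem:three} Proof: Part 1}

All three parts rest on the next lemma. It says that a Poisson count can resolve functions of its mean on scales down to about $1/K$, using coefficients of size $e^K$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

\begin{lemma}\label{lem:kernel}
Let $\psi(y)$ be one of $e^{-y}$, $\rho(y)$ and $\chi(y)$, and let $2\le v\le K$. There are real numbers $a_r=a_r(\psi,v)$, continuous in $v$ and zero for $r>8K$, such that $\sum_r|a_r|=O(e^K)$ and, for all $s\ge0$,
\[
\Big|\sum_{r\ge0}a_r\pi_r(s)-\psi(vs)\Big|=O\big((v/K)^2(1+vs)^{-4}\big).
\]
\end{lemma}

\begin{proof}
The function $\Psi(z)=e^{|z|^2/v}\psi(|z|^2)$ is a radial Schwartz function on $\R^2$, with seminorms bounded uniformly in $v\ge2$. So $\Psi(z)=\int\Theta(\omega)e^{2i\omega\cdot z}d\omega$, where $\Theta$ is real and has the same properties. Put $U=K/v\ge1$ and remove the high frequencies:
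\[
g(|z|^2)=\int\Theta(\omega)\,\chi(|\omega|^2/U)\,e^{2i\omega\cdot z}\,d\omega .
\]
The removed part $\Theta(\omega)(1-\chi(|\omega|^2/U))$ vanishes for $|\omega|^2\le U/2$. It and its derivatives of order at most $8$ therefore have $L^1$ norm $O(U^{-2})$. Integration by parts gives
\begin{equation}\label{eq:band}
|g(y)-e^{y/v}\psi(y)|=O\big(U^{-2}(1+y)^{-4}\big).
\end{equation}

The average of $e^{2i\omega\cdot z}$ over the direction of $\omega$ is $\sum_r(-|\omega|^2|z|^2)^r/(r!)^2$. Hence
\[
g(y)=\sum_{r\ge0}\frac{m_r(-y)^r}{(r!)^2},\qquad
m_r=\int\Theta(\omega)\chi(|\omega|^2/U)|\omega|^{2r}d\omega=O(U^r).
\]
Set $a_r=m_r(-v)^r/r!$. Then $|a_r|=O(K^r/r!)$ and $\sum_ra_r\pi_r(s)=e^{-s}g(vs)$. The required approximation follows from \eqref{eq:band} with $y=vs$.

Finally, discard the terms with $r>8K$, for which $K^r/r!\le e^{-r}$. By \eqref{eq:poi} and $1+vs\le K(1+s)$, this changes the sum by
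\[
O\Big(K^4(1+vs)^{-4}\sum_{r>8K}(r+5)^4e^{-r}\Big)=O\big(K^{-2}(1+vs)^{-4}\big).\qedhere
\]
\end{proof}

\subsubsection*{An entropy estimator with small increments}

Entropy estimators with small bias and small increments are known \cite{ADOS17}. We derive the form we need by correcting Grassberger's estimator \cite{Gra03}.

Let $N$ be Poisson with mean $s\le\nu$. Let $h_j=\int_0^1(1-(1-v)^j)\,dv/v$ be the $j$th harmonic number, and let $\gamma$ be Euler's constant. The classical identity for the exponential integral gives
\[
\E h_N=\int_0^1\frac{1-e^{-vs}}v\,dv=\log s+\gamma+\int_1^\infty\frac{e^{-vs}}v\,dv .
\]
Let $\alpha_r(v)=(1-v)^r$ for $1\le v<2$, so that $\E\alpha_N(v)=e^{-vs}$. For $2\le v\le K$, let $\alpha_r(v)$ be the coefficients of Lemma~\ref{lem:kernel} for $e^{-y}$. Define $\phi(0)=0$ and
\[
\phi(j)=j\Big(h_{\min\{j-1,n\}}-\gamma-\int_1^K\alpha_{j-1}(v)\,\frac{dv}v\Big)\qquad(j\ge1).
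\]
Capping the index at $n$ changes $\E\phi(N)$ by at most $e^{-\Omega(n)}$. Since $\E[Nu(N-1)]=s\,\E u(N)$ for any function $u$, we obtain
\[
|\E\phi(N)-s\log s|\le e^{-\Omega(n)}+\int_K^\infty se^{-vs}\,\frac{dv}v
+O\Big(\int_2^K\frac{v^2}{K^2}\,\frac s{(1+vs)^4}\,\frac{dv}v\Big)=O(1/K).
\]
The last step uses $s/(1+vs)\le1/v$.

The integral term of $\phi(j)$, including the factor $j$, is $O(Ke^K\log K)$ for all $j$. The other terms have increments $O(\log n)$. So $|\phi(j+1)-\phi(j)|\le e^{2K}$ for all $j$.

Now take a sample of rate $\nu$. Let $N(J)$ count its points with $X\in J$, and let $N_z(J)$ count those of them in row $z$. Define
\[
\widehat\eta(J)=\frac1\nu\Big(\phi(N(J))-\sum_z\phi(N_z(J))\Big).
\]
Replacing each count by its mean, and $\phi(s)$ by $s\log s$, gives exactly $\eta(J)$. By \eqref{eq:budget},
\begin{equation}\label{eq:etabias}
|\E\widehat\eta(J)-\eta(J)|=O\Big(\frac k{K\nu}\Big)=O(\delta/L).
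\end{equation}
Thus $\sum_{J\in Q}\widehat\eta(J)$ estimates $H(Z\mid Q)$ with bias $O(\delta)$. Adding a point changes it by at most $2e^{2K}/\nu\le n^{-0.96}$. This proves Part~1.

For later use, note that $|\widehat\eta(J)|\le2e^{2K}N(J)/\nu$ and $L/\nu\le K$. Hence
\begin{equation}\label{eq:etavar}
\E\big(L\widehat\eta(J)\big)^2\le4Ke^{4K}(1+L|J|)^2 .
\end{equation}

\subsection{Lemma~\ref{lem:three} Proof: Parts 2 and 3}

\subsubsection*{Signed windows}

Set $v=\delta K$ and $\sigma=L/v$. Then $v\ge2$ for large $n$, and $\sigma\le\nu$ by \eqref{eq:budget}. Take the coefficients $a_r(\rho,v)$ and put $\widetilde\rho(y)=\sum_ra_r\pi_r(y/v)$. After multiplying all the $a_r$ by a common factor $1+O(\delta)$, we have
\begin{equation}\label{eq:rho}
|\widetilde\rho(y)-\rho(y)|=O\big(\delta(1+y)^{-4}\big),\qquad\int_0^\infty y\,\widetilde\rho(y)\,dy=1 .
\end{equation}
Let $\langle g\rangle_\sim$ denote the integral \eqref{eq:avg} with $\widetilde\rho$ in place of $\rho$.

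\begin{lemma}\label{lem:signed}
Let $\ell>n^{0.9}$ and $1\le d\le W$. For each window $x$ of order $d$, let $\widehat g(x)$ be a statistic with $|\widehat g(x)|\le n^{0.1}$ that depends only on sample points with $X\in[x_0,x_d)$. Using one further sample, we can form a statistic $T$ with $\E T=\langle\E\widehat g\rangle_\sim$ that changes by at most $n^{-0.7}$ when a point is added to any sample.
\end{lemma}

\begin{proof}
Let $u_1<u_2<\cdots$ be the $X$-coordinates of a further sample, of rate $\sigma$. Define
\[
T=\frac1\sigma\sum_{i_0<\dots<i_d}\widehat g(u_{i_0},\dots,u_{i_d})\prod_{j=1}^dv\,a_{i_j-i_{j-1}-1}.
\]
Apply the Mecke formula. For a fixed window $x$, the numbers of points $u_i$ in its gaps are independent Poisson variables with means $L(x_j-x_{j-1})/v$. The $j$th factor therefore has mean $v\widetilde\rho(L(x_j-x_{j-1}))$. Since $\sigma v=L$, we get $\E T=\langle\E\widehat g\rangle_\sim$.

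Group the terms of $T$ by their first point. Each group contributes at most
\[
\sigma^{-1}n^{0.1}\Big(v\sum_r|a_r|\Big)^d\le Kn^{-0.8}e^{2KW}\le Kn^{-0.78}
\]
in absolute value. A group involves only the next $d(8K+1)$ points $u_i$ and the data between them. Adding a point to any sample thus alters or creates at most $d(8K+1)+1$ groups, and the total change is at most $n^{-0.7}$.
\end{proof}

\subsubsection*{Estimating $\langle L\eta\rangle$}

Apply Lemma~\ref{lem:signed} with $d=1$, taking $\widehat g(x)$ to be $L\widehat\eta([x_0,x_1))$ clipped at level $n^{0.1}$. Write $y=L(x_1-x_0)$. By \eqref{eq:etabias} and \eqref{eq:etavar},
\[
\E\widehat g(x)=L\eta([x_0,x_1))+O\big(\delta(1+y)^2\big).
\]
So $\E T=\langle L\eta\rangle_\sim+O(\delta)$ by \eqref{eq:rho}.

It remains to compare $\langle L\eta\rangle_\sim$ with $\langle L\eta\rangle$. Since $L\eta$ can be of order $\log k$, the first part of \eqref{eq:rho} is not enough, and we also need the exact first moment. The difference of the two averages is $\int(\widetilde\rho-\rho)(y)A(y)\,dy$, where
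\[
A(y)=L\int_0^{(1-y/L)^+}\eta([x,x+y/L))\,dx .
\]
Let $E$ be the partition of $[0,1]$ into $L$ equal cells. Let $E_y$ be the partition cut by a uniformly shifted lattice of spacing $y/L$. Then $A(y)/y$ is the mean of $H(Z\mid E_y)$ over the shift, less the contribution of the end cells, which is at most $2(y/L)\log k$.

A cell of either partition meets at most $2+y+1/y$ cells of the other. By \eqref{eq:merge} applied to their common refinement,
\[
|H(Z\mid E_y)-H(Z\mid E)|\le\log(2+y+1/y).
\]
It follows that $A(y)=y\,H(Z\mid E)+O((1+y)^2)$. By \eqref{eq:rho}, the linear term integrates to zero against $\widetilde\rho-\rho$, and the remainder integrates to $O(\delta)$. This proves Part~2.

\subsubsection*{Estimating $\langle F_\lambda\rangle$}

\noindent\textbf{Bounded inputs.}
The signed average puts some weight on long windows, where $\Delta$ can be large, so we damp it. For a window $x$ of order $W$, let
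\[
y=\frac{L(x_W-x_0)}{3W},\qquad\theta_{ij}(x)=\chi(y)\,\Delta_{ij}(x).
\]
By \eqref{eq:merge} we have $0\le\Delta_{ij}\le y$, so $\theta_{ij}\in[0,1]$ for every window. On the windows that contribute to \eqref{eq:avg} we have $y\le1/2$ and $\theta=\Delta$. Hence $\langle f_\lambda(\theta)\rangle=\langle F_\lambda\rangle$.

Define $\widehat\Delta_{ij}$ by putting $\widehat\eta$ into \eqref{eq:Delta}. By \eqref{eq:etabias} and \eqref{eq:etavar},
\[
\E\widehat\Delta_{ij}=\Delta_{ij}+O(\delta),\qquad\E\widehat\Delta_{ij}^2=O\big(Ke^{4K}(1+y)^2\big).
\]
Let $N$ count the points with $X\in[x_0,x_W)$ in an independent sample of rate $\sigma/(3W)$, so that $\E N=y/v$. Put $\widehat\chi=a_N(\chi,v)$. By Lemma~\ref{lem:kernel} and \eqref{eq:poi},
\[
\E\widehat\chi=\chi(y)+O\big(\delta(1+y)^{-4}\big),\qquad\E\widehat\chi^2=O\big(K^8e^{2K}(1+y)^{-4}\big).
\]
The product $\widehat\chi\,\widehat\Delta_{ij}$ therefore has mean $\theta_{ij}+O(\delta)$ and second moment at most $e^{7K}$. Let $\widehat\theta_{ij}$ be this product clipped at level $e^{8K}$. Then for every window,
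\begin{equation}\label{eq:theta}
\E\widehat\theta_{ij}=\theta_{ij}+O(\delta),\qquad|\widehat\theta_{ij}|\le e^{8K}.
\end{equation}

\medskip\noindent\textbf{A polynomial for the minimum.}
We use a Bernstein polynomial. Let the index $c$ range over $W^8$ copies of each of the $\binom W2$ pairs $(i,j)$ with $j\ge i+2$. There are $m\le W^{10}/2$ indices. Write $\theta_c=\theta_{ij}$ if $c$ is a copy of $(i,j)$. For $\omega\in\{0,1\}^m$, let $\bar\omega_{ij}$ be the average of the bits belonging to $(i,j)$, with $\bar\omega_{i,i+1}=0$. Define the multilinear polynomial
\[
p_\lambda(z)=\sum_{\omega\in\{0,1\}^m}f_\lambda(\bar\omega)\prod_cz_c^{\omega_c}(1-z_c)^{1-\omega_c}.
\]
At $z=(\theta_c)$, this is the mean of $f_\lambda(\bar\omega)$ over independent bits with means $\theta_c$. Each $\bar\omega_{ij}$ then has standard deviation at most $W^{-4}$. By the Lipschitz bound, $p_\lambda((\theta_c))=f_\lambda(\theta)+O(1/W)$.

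Compute each $\widehat\theta_c$ from its own two samples, and set $\widehat g(x)=p_\lambda((\widehat\theta_c))$. By \eqref{eq:theta} and \eqref{eq:params},
\[
|\widehat g(x)|\le2t(1+2e^{8K})^m\le n^{0.1}.
\]
By independence and multilinearity, $\E\widehat g(x)=p_\lambda((\E\widehat\theta_c))$. Starting from a point of $[0,1]^m$, moving each $z_c$ by $O(\delta)$ changes the vector of product weights by at most $(1+O(\delta))^m-1=O(1/W)$ in the $1$-norm. Since $|f_\lambda|\le2t$ and $t/W=\epsilon$, we conclude that for every window
\[
\E\widehat g(x)=f_\lambda(\theta(x))+O(\epsilon).
\]

\medskip\noindent\textbf{Final bound.}
By \eqref{eq:rho}, the $L^1$ distance between $\widetilde\rho^{\,\otimes W}$ and $\rho^{\otimes W}$ is at most $(1+O(\delta))^W-1=O(W\delta)$. Since $\E\widehat g=O(t)$, the statistic of Lemma~\ref{lem:signed} with $d=W$ satisfies
\[
\E T=\langle\E\widehat g\rangle_\sim=\langle\E\widehat g\rangle+O(tW\delta)=\langle F_\lambda\rangle+O(\epsilon).
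\]
This proves Part~3. The three parts together use at most $2m+3\le W^{10}+3$ samples. Every statistic above is a function of counts between sample points and cuts, which completes the proof of Lemma~\ref{lem:three}. \qed

\section{Conclusion}

A sample of size $n$ determines the characteristic matrix up to $o(n\log n)$ cells, and in the worst case no further. At the budget $\beta n\log n$ with $\beta$ small, our bounds place the limiting minimax risk between constant multiples of $\beta$ and $\beta^{1/96}$. We did not optimize the exponent or the constants, and the estimator as written is not a practical proposal. Finding the true exponent is an open problem.

Our estimator is necessarily different from the MIC statistic, which cannot reach linear budgets. The results therefore do not address the question in \cite{LJ21} about that statistic at $B(n)=n^\alpha$ for $1/2\le\alpha<1$. They show that the matrix it was designed to estimate can be recovered throughout that range, at $B(n)=n$, and almost a logarithmic factor beyond.

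\begin{thebibliography}{JVHW15}

\bibitem[ADOS17]{ADOS17}
J.~Acharya, H.~Das, A.~Orlitsky, and A.~T. Suresh.
A unified maximum likelihood approach for estimating symmetric properties of discrete distributions.
In \emph{ICML}, 2017.

\bibitem[BFH21]{BFH21}
E.~Blais, R.~Ferreira Pinto Jr., and N.~Harms.
VC dimension and distribution-free sample-based testing.
In \emph{STOC}, 2021.

\bibitem[BH18]{BH18}
A.~Blum and L.~Hu.
Active tolerant testing.
In \emph{COLT}, 2018.

\bibitem[CDL$^+$21]{CDL21}
X.~Chen, A.~De, C.~H. Lee, R.~A. Servedio, and S.~Sinha.
Polynomial-time trace reconstruction in the smoothed complexity model.
In \emph{SODA}, 2021.

\bibitem[FH23]{FH23}
R.~Ferreira Pinto Jr. and N.~Harms.
Distribution testing under the parity trace.
arXiv:2304.01374, 2023.

\bibitem[Gra03]{Gra03}
P.~Grassberger.
Entropy estimates from insufficient samplings.
arXiv:physics/0307138, 2003.

\bibitem[GT56]{GT56}
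I.~J. Good and G.~H. Toulmin.
The number of new species, and the increase in population coverage, when a sample is increased.
\emph{Biometrika}, 43:45--63, 1956.

\bibitem[JVHW15]{JVHW15}
J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman.
Minimax estimation of functionals of discrete distributions.
\emph{IEEE Transactions on Information Theory}, 61(5):2835--2885, 2015.

\bibitem[KV18]{KV18}
W.~Kong and G.~Valiant.
Estimating learnability in the sublinear data regime.
In \emph{NeurIPS}, 2018.

\bibitem[LJ21]{LJ21}
J.~Lazarsfeld and A.~Johnson.
Consistency of the maximal information coefficient estimator.
arXiv:2107.03836, 2021.

\bibitem[LJA22]{LJA22}
J.~Lazarsfeld, A.~Johnson, and E.~Adeniran.
Differentially private maximal information coefficients.
In \emph{ICML}, 2022.

\bibitem[LP17]{LP17}
G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}.
Cambridge University Press, 2017.

\bibitem[OSW16]{OSW16}
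A.~Orlitsky, A.~T. Suresh, and Y.~Wu.
Optimal prediction of the number of unseen species.
\emph{Proceedings of the National Academy of Sciences}, 113(47):13283--13288, 2016.

\bibitem[RRF$^+$11]{RRF11}
D.~N. Reshef, Y.~A. Reshef, H.~K. Finucane, S.~R. Grossman, G.~McVean, P.~J. Turnbaugh, E.~S. Lander, M.~Mitzenmacher, and P.~C. Sabeti.
Detecting novel associations in large data sets.
\emph{Science}, 334(6062):1518--1524, 2011.

\bibitem[RRF$^+$16]{RRF16}
Y.~A. Reshef, D.~N. Reshef, H.~K. Finucane, P.~C. Sabeti, and M.~Mitzenmacher.
Measuring dependence powerfully and equitably.
\emph{Journal of Machine Learning Research}, 17(1):7406--7468, 2016.

\bibitem[VV11]{VV11}
G.~Valiant and P.~Valiant.
Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs.
In \emph{STOC}, 2011.

\bibitem[Wu00]{Wu00}
L.~Wu.
A new modified logarithmic Sobolev inequality for Poisson point processes and several applications.
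\emph{Probability Theory and Related Fields}, 118:427--438, 2000.

\bibitem[WY16]{WY16}
Y.~Wu and P.~Yang.
Minimax rates of entropy estimation on large alphabets via best polynomial approximation.
\emph{IEEE Transactions on Information Theory}, 62(6):3702--3720, 2016.

\bibitem[WY19]{WY19}
Y.~Wu and P.~Yang.
Chebyshev polynomials, moment matching, and optimal estimation of the unseen.
\emph{Annals of Statistics}, 47(2):857--883, 2019.

\end{thebibliography}

\end{document}
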